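\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\QN}{\mathbb{Q}_N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hY}{\widehat Y}
\newcommand{\hy}{\widehat y}
\newcommand{\hM}{\widehat M}
\newcommand{\cP}{\mathcal P}

\title{Minimax Quantile Regression with Accurate Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
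Distribution-aligned $M$-estimation and efficient prediction-powered inference (PPI) share one asymptotic variance. We determine how far this benchmark can be improved in linear quantile regression with $n$ labeled and $N\ge n$ unlabeled observations. Suppose that the surrogate is within $\sigma$ of the outcome, that the conditional distribution of its error is $\beta$-H\"older in the $d$-vector of covariates and surrogate, and that this vector has a density bounded above and below on a cube. The benchmark error has order $N^{-1/2}+(\sigma/n)^{1/2}$. We prove that, uniformly in $n$, $N$ and $\sigma\le1$, the minimax error has order
\[
N^{-1/2}+\min\Big\{(\sigma/n)^{1/2},\ \sigma n^{-\frac{\beta}{2\beta+1}}+\sigma(\sigma nN)^{-\frac{\beta}{2\beta+d}}\Big\}.
\]
When $\sigma$ decreases with $n$, this can be smaller than the benchmark by a power of $n$. The gain is attained by imputing from an estimated conditional distribution. When $n\sigma\to\infty$, the debiased distribution-aligned estimator misses it even if given the true conditional distribution, and so does the PPI estimating function of any smoothed loss. We also find the minimax rate when the surrogate needs an unknown smooth, increasing recalibration, for smooth errors, $\beta\ge1$ and $\sigma\ge(\log n/n)^{\beta/d}$.

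\vspace{10pt}
\noindent\textbf{Keywords}: distribution alignment; surrogate outcomes; prediction-powered inference; quantile regression; minimax lower bound; local robustness
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A small sample of true outcomes can be combined with a large sample of machine predictions in two ways. One can learn the conditional distribution of the outcome and impute from it. One can also average an imputed loss and remove its bias with the labeled data. \citet{FLMP} call the first method distributional alignment (DA) and their version of the second debiased distributional alignment (DDA). Their Theorems 3.1 and 3.2 give both estimators the covariance $\Sigma_r$ of efficient prediction-powered inference \citep{JLZ}. Since DDA dispenses with a no-bias condition, debiasing appears to cost nothing statistically.

These theorems hold the quality of the surrogate fixed as the samples grow. Surrogates are most valuable when they are accurate, so it matters whether $\Sigma_r$ still describes the best possible error in that case. Quantile regression, Example 2.3 of \citet{FLMP}, gives reason for doubt. If the surrogate errs by at most $\sigma$, a label enters the bias correction only when the surrogate lies within $\sigma$ of the regression hyperplane. About $n\sigma$ labels do so. Many more labels carry information about the distribution of the surrogate's error near the hyperplane, and an imputation method can use them. This paper measures what that information is worth.

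\subsection{Model, Estimators, and Contributions}

Let $V=(X,\hY)\in[0,1]^d$ collect the covariates and a scalar surrogate for the outcome $Y$. The regressors are $W=(1,X_1,\dots,X_{p-1})^\top$, where $1\le p\le d$. For $\tau\in(0,1)$, the target $\theta_0$ minimizes the expected check loss $\E\rho_\tau(Y-W^\top\theta)$, where $\rho_\tau(u)=u(\tau-\one\{u\le0\})$. The conditional quantile need not be linear. The score and its mean are
\[
s_\theta(X,Y)=W(\one\{Y\le W^\top\theta\}-\tau),\qquad M(\theta)=\E s_\theta(X,Y).
\]
With $r=n/N$ and $H$ the population Hessian, the benchmark covariance is
\begin{equation}\label{eq:bench}
\frac{\Sigma_r}{n}=H^{-1}\left\{\frac{\E\Var(s_{\theta_0}\mid V)}{n}+\frac{\Var\{\E(s_{\theta_0}\mid V)\}}{n+N}\right\}H^{-1}.
\end{equation}
When $Y-\hY$ is noise of size $\sigma$, the corresponding standard errors have order
\[
B:=N^{-1/2}+(\sigma/n)^{1/2}.
\]
We assume that $|Y-\hY|\le\sigma$ and that the conditional distribution function of $Y-\hY$ has smoothness $\beta$ in $V$. The density of $V$ is unknown. It is bounded above and below, but need not be smooth. We also impose standard curvature conditions on the population criterion.

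We make three contributions. First, we find the minimax rate for all $N\ge n$ and $\sigma\le1$, with no logarithmic gap (Theorem \ref{thm:main}). As $n\to\infty$ with a fixed smoothness constant, the benchmark can be improved by an unbounded factor if and only if
\begin{equation}\label{eq:three}
n\sigma^{2\beta+1}\to0,\qquad \frac{N\sigma}{n}\to\infty,\qquad \frac{N}{(n\sigma)^{d/(2\beta)}}\to\infty.
\end{equation}
The first condition asks for an accurate surrogate. The second makes the sampling error of the unlabeled data negligible. The third has no counterpart in \eqref{eq:bench}: it says that the unlabeled data must resolve the design finely enough for labels to be borrowed across locations. Because of it, unlabeled data can become useful again after their contribution to \eqref{eq:bench} has vanished.

Second, we separate imputation from debiasing. The improvement is attained by a residual-aligned estimator, which attaches labeled errors to nearby unlabeled surrogates. When $n\sigma\to\infty$, DDA stays at the order $B$ even with the true conditional distribution, and smoothing the loss does not improve the worst-case accuracy of a PPI estimating function (Proposition \ref{prop:ppi}). We also price the gain. If $N\sigma\ge n$, improving on $B$ by a large factor $D\le e^{n\sigma}$ raises the worst-case risk without smoothness by a factor of order $\sqrt{\log D}$, and this order is attainable (Theorem \ref{thm:price}).

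Third, the surrogate need not be numerically close to the outcome. Theorem \ref{thm:recal} gives the minimax rate when $Y$ is within $\sigma$ of an unknown smooth function of $V$ that increases in $\hY$. This result requires $\beta\ge1$, a smooth error distribution, and $\sigma\ge(\log n/n)^{\beta/d}$.

\subsection{Related Literature}

Our results draw on three lines of work: efficient estimation with surrogates, residual imputation for distribution functions, and minimax estimation of functionals.

The benchmark \eqref{eq:bench} descends from \citet{RRZ} and \citet{CHT}. For PPI \citep{ABFJZ}, it is attained by \citet{JLZ} and \citet{FLMP}, and \citet{ZZH} obtain its analog when the surrogate is a predictive distribution. \citet{TDH} smooth the check loss in PPI to ease computation and reduce overcoverage, and \citet{YSW} treat smoothed quantile regression with several predictions. To our knowledge, the minimax rate as a function of the surrogate's accuracy has not been determined for this problem.

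Adding sample residuals to fitted values is the idea of \citet{CD}, and \citet{RKM} give its bias-corrected counterpart. \citet{CDH} compare the variances of the two under a linear model. The closest construction we know is that of \citet{KK}, who estimate a quantile from an imperfect simulator and a conditional density estimate of its residuals, and derive upper bounds on the error. We use the same principle with different weights and prove a matching lower bound. In multilevel Monte Carlo, \citet{GNR} reduce the variance of a difference of indicators by smoothing them. That device needs a smooth marginal density of the outcome, which our model does not provide.

\citet{BCLY} give minimax rates for integrating a smooth function under vanishing noise. The exponent $\beta/(2\beta+1)$ is that of integrals over hypersurfaces \citep{CG}. Our estimating function is a second-order $U$-statistic in the tradition of \citet{RLTV}, with a Gram matrix from a separate sample; see also \citet{NR}. Adding the evaluation point to a Gram matrix to create exchangeability is familiar from leave-one-out analysis \citep{FW}. Our lower bound couples random perturbations of two nuisance functions, as in \citet{RTLV} and the localized construction of \citet{KBRW}. Here the two perturbations occupy layers of different thickness around the hyperplane and are seen through samples of different sizes. This produces the effective sample size $\sigma nN$.

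\subsection{Organization and Notation}

Section \ref{sec:method} constructs the estimator. Section \ref{sec:theory} states the assumptions and the minimax theorems. Section \ref{sec:compare} makes the comparison with debiased methods, and Section \ref{sec:conclusion} concludes. Proofs are in the appendices.

We use $\Pn$ and $\QN$ for labeled and unlabeled averages, and $w$ for the regressor vector at $v=(x,\hy)$. The H\"older norm $\|\cdot\|_\beta$ controls all derivatives of order less than $\beta$ and the H\"older seminorm, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Constants $c,C>0$ may change between lines. They, and the constants in $\asymp$, depend only on $(d,\beta,\tau)$ and on the bound $A\ge2$ of Section \ref{sec:cond}.

\section{Residual Alignment in Quantile Regression}\label{sec:method}

The following assumption is maintained throughout.

\begin{assumption}[Sampling scheme]
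The pairs $(V_i,Y_i)$, $i\le n+N$, are independent with common law $P$. We observe every $V_i$, and $Y_i$ for $i\le n$. The sample sizes satisfy $N\ge n\ge2$.
\end{assumption}

Let $e=Y-\hY$. The change in the score when an error $e$ is added to the surrogate is
\[
g_\theta(v,e)=s_\theta(x,\hy+e)-s_\theta(x,\hy).
\]
The naive and PPI estimators of $M(\theta)$ are
\[
\hM_{\rm Naive}(\theta)=\QN s_\theta(X,\hY),\qquad
\hM_{\rm PPI}(\theta)=\hM_{\rm Naive}(\theta)+\Pn g_\theta(V,e).
\]
PPI uses each error $e_i$ only at the point $V_i$ where it was observed. We will use it at unlabeled points near $V_i$.

\subsection{A New Estimating Function}

Set aside $m=\lfloor N/2\rfloor$ unlabeled points $U_1,\dots,U_m$, and let $\mathbb Q'$ average over the other $N'=N-m$. Partition $[0,1]^d$ into cubes $I$ of side $h$, with $1/h$ an integer. Let $q$ be the vector of monomials in $d$ variables of degree less than $\beta$. If $I$ has lower corner $v_I$, put $q_I(v)=\one\{v\in I\}\,q((v-v_I)/h)$ and
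\[
\Gamma_I(v)=\frac1{mh^d}\left\{\sum_{l=1}^{m-1}q_I(U_l)q_I(U_l)^\top+q_I(v)q_I(v)^\top\right\}.
\]
Let $\lambda_0=A^{-1}\lambda_{\min}(\int_{[0,1]^d}qq^\top)$. For a positive semidefinite matrix $\Gamma$, define
\[
\chi(\Gamma)=\min\{1,(4\lambda_{\min}(\Gamma)/\lambda_0-1)_+\},\qquad \Lambda(\Gamma)=\chi(\Gamma)\Gamma^{-1},
\]
with $\Lambda=0$ where $\chi=0$. Both maps are bounded and Lipschitz. Our weights are
\[
K(v,v')=h^{-d}\sum_I q_I(v)^\top\Lambda(\Gamma_I(v'))\,q_I(v'),\qquad
J(v)=1-\chi(\Gamma_I(U_m))\quad\text{for }v\in I.
\]
We estimate the conditional distribution function $F_0$ of $Y$ given $V$ by
\[
\widehat F(y\mid v)=\one\{\hy\le y\}+\frac1n\sum_{i=1}^nK(v,V_i)\big(\one\{\hy+e_i\le y\}-\one\{\hy\le y\}\big).
\]
Like a local linear estimate, $\widehat F$ has total mass one and may have negative weights. The residual-aligned (RA) estimating function is
\begin{equation}\label{eq:RA}
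\hM_{\rm RA}(\theta)=\mathbb Q'\!\int s_\theta(X,y)\,d\widehat F(y\mid V)+\Pn\{J(V)g_\theta(V,e)\}.
\end{equation}

The first term is the plug-in score of distributional alignment on the unlabeled data. The second applies a PPI correction only on cubes whose Gram matrix is poorly conditioned. Unlike the first step of \citet{FLMP}, ours uses unlabeled covariates. This allows cubes so small that most contain no label. Including $v'$ in $\Gamma_I(v')$ gives an exact identity for the expected weights (Lemma \ref{lem:reproduce}), so that inverting a random matrix adds no bias.

\subsection{Solving the Estimating Equation}\label{sec:solve}

The function \eqref{eq:RA} need not be the gradient of a convex criterion. We turn any estimating function $\hM$ into an estimator by gradient steps on successively finer grids, in the spirit of Le Cam's discretization. Put
\[
\gamma=p^{-2}A^{-4},\qquad \kappa=p^{-2}A^{-6}/6,\qquad t_l=A(1-\kappa)^l,
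\]
and let $\Pi_t$ be the projection onto the ball of radius $t$ about zero. Start from $\theta^{(0)}=0$. Obtain $\theta^{(l+1)}$ by rounding
\[
\theta^{(l)}-\Pi_{t_l}\{\gamma\hM(\theta^{(l)})\}
\]
to the lattice $(\kappa t_l/\sqrt p)\mathbb Z^p$. Step $l$ has length at most $2t_l$, so the iterates converge to a limit $\widehat\theta(\hM)$. They are within $N^{-1/2}$ of it after $O(\log N)$ steps.

\section{Main Theoretical Results}\label{sec:theory}

\subsection{Regularity Conditions}\label{sec:cond}

\begin{assumption}[Design]\label{as:design}
The vector $V$ has a density on $[0,1]^d$ with values in $[1/A,A]$.
\end{assumption}

\begin{assumption}[Identification and Curvature]\label{as:id}
The conditional density of $Y$ given $X$ exists and is at most $A$. Moreover, $\|\theta_0\|\le A$, and $\langle M(\theta),\theta-\theta_0\rangle\ge\|\theta-\theta_0\|^2/A$ whenever $\|\theta-\theta_0\|\le1$.
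\end{assumption}

\begin{assumption}[Accurate Surrogate]\label{as:acc}
We have $|e|\le\sigma$. Let $G(t\mid v)=P(e\le t\mid V=v)$. For each $t\in\R$ and $v\in[0,1]^d$, there is a polynomial $T$ of degree less than $\beta$ such that
\[
|G(t\mid v')-T(v')|\le L\|v'-v\|^\beta\qquad\text{for all }v'\in[0,1]^d.
\]
\end{assumption}

Let $\cP(\sigma,L)$ be the class of laws satisfying these three assumptions. The value $L=\infty$ means that no smoothness is imposed. We fix $\beta>0$ and $A\ge A_0$, where $A_0=A_0(d,\beta,\tau)$ is large enough to admit the laws used in the lower bounds.

For $\beta=2$, Assumption \ref{as:acc} is the Taylor condition in Assumption B.1(iii) of \citet{FLMP}, applied to the error in place of the outcome. It allows the surrogate to be biased and its error to be heteroskedastic or discrete. Rescaling $e$ does not change $L$, so accuracy and smoothness are separate features of the model.

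One member of the class serves as a reference. Put $\tau_0=\min(\tau,1-\tau)$ and $\sigma'=\tau_0\sigma/8$. Fix a symmetric density $k$ supported on $[-1,1]$ with $\sqrt k\in C^\infty(\R)$. Under $P^*$, the vector $V$ is uniform and $Y=\hY+\sigma'\varepsilon$, where $\varepsilon\sim k$ is independent of $V$. The target is then $\theta^*=(\tau,0,\dots,0)^\top$, and the trace of \eqref{eq:bench} has exact order $B^2$.

\subsection{Minimax Theory}

Define
\[
\delta_1=L^{\frac1{2\beta+1}}n^{-\frac\beta{2\beta+1}},\qquad
\delta_2=L^{\frac d{2\beta+d}}(\sigma nN)^{-\frac\beta{2\beta+d}},
\]
and
\begin{equation}\label{eq:rate}
R_L=N^{-1/2}+\min\big\{\sigma,\ (\sigma/n)^{1/2},\ \sigma(\delta_1\vee\delta_2)\big\}.
\end{equation}

\begin{theorem}[Minimax Rate]\label{thm:main}
For all $N\ge n\ge2$, $0<\sigma\le1$ and $1\le L\le\infty$,
\[
cR_L\le\inf_{\widehat\theta}\sup_{P\in\cP(\sigma,L)}\E_P\|\widehat\theta-\theta_0\|\le CR_L,
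\]
where the infimum is over all estimators based on the two samples. The upper bound is attained by $\widehat\theta(\hM)$ with $\hM=\hM_{\rm Naive}$, $\hM_{\rm PPI}$ or $\hM_{\rm RA}$, according as the first, second or third entry of the minimum in \eqref{eq:rate} is smallest. In the third case, $h\asymp\{(\delta_1\vee\delta_2)/L\}^{1/\beta}$.
\end{theorem}

For $L=1$ this is the rate in the abstract. Indeed, if $N\sigma\le n$, both expressions have order $N^{-1/2}$. If $N\sigma>n$, then $\delta_1\vee\delta_2\le1$ and the entry $\sigma$ is redundant.

The two new terms have simple interpretations. The term $\sigma\delta_1$ comes from averaging the errors of the $nh$ labels within distance $h$ of the hyperplane. The term $\sigma\delta_2$ comes from matching these labels to unlabeled points within distance $\sigma$ of the hyperplane. About $\sigma nNh^d$ such pairs share a cube. The lower bound shows that no estimator avoids the cost of this matching.

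\begin{corollary}[Limits of the Benchmark]\label{cor:iff}
Fix $L\in[1,\infty)$ and let $n\to\infty$, with $N\ge n$ and $\sigma\le1$ depending on $n$.
\begin{enumerate}
\item[(i)] The minimax risk over $\cP(\sigma,L)$ is $o(B)$ if and only if \eqref{eq:three} holds.
\item[(ii)] It has the full-data order $N^{-1/2}$ if and only if
\[
N\sigma^2=O\Big(n\sigma\vee\min\big\{n^{2\beta/(2\beta+1)},\,(n/\sigma)^{2\beta/d}\big\}\Big).
\]
\end{enumerate}
\end{corollary}

Remark 3.1 of \citet{FLMP} observes that a perfectly informative surrogate yields the full-data variance. Part (ii) says how inaccurate a surrogate can be before the full-data rate is lost. The benchmark alone would suggest the more restrictive condition $N\sigma=O(n)$.

\begin{example}[Two Plateaus]
Let $\beta=2$, $L=1$ and $\sigma=n^{-1/2}$. The benchmark decreases in $N$ until $N=n^{3/2}$ and then stays at $n^{-3/4}$. If $d=2$, the minimax risk continues to decrease until $N=n^{9/5}$, where it reaches $n^{-9/10}$. If $d=16$, then
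\[
R_1\asymp\begin{cases}
N^{-1/2},& n\le N\le n^{3/2},\\
n^{-3/4},& n^{3/2}\le N\le n^2,\\
n^{-11/20}N^{-1/10},& n^2\le N\le n^{7/2},\\
n^{-9/10},& N\ge n^{7/2}.
\end{cases}
\]
\end{example}

\begin{remark}[Relation to Semiparametric Efficiency]
For fixed $\sigma$, the first condition in \eqref{eq:three} fails, so there is no conflict with the classical efficiency theory. Theorem \ref{thm:main} shows how late that theory can take effect. With $L=1$ and abundant unlabeled data, $B$ has the minimax order only once $n$ is at least of order $\sigma^{-(2\beta+1)}$. This delay does not occur for the mean of $Y$. Replacing $k(z)$ by $k(z)(1\pm z/\sqrt{4n})$ moves the mean by order $\sigma/\sqrt n$, the order of the labeled term in its benchmark, and the two laws cannot be told apart consistently.
\end{remark}

\subsection{Surrogates That Need Recalibration}

A surrogate may determine the outcome accurately while being on the wrong scale. The next assumption replaces Assumption \ref{as:acc} in that situation.

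\begin{assumption}[Accuracy after Recalibration]\label{as:recal}
We have $Y=\mu(V)+\sigma\varepsilon$ with $|\varepsilon|\le1$. The unknown function $\mu$ satisfies $\|\mu\|_\beta\le A$ and $\mu(x,\hy')-\mu(x,\hy)\ge(\hy'-\hy)/A$ for $\hy'\ge\hy$. The function $G_\varepsilon(z,v)=P(\varepsilon\le z\mid V=v)$ satisfies $\|G_\varepsilon\|_\beta\le A$ on $\R\times[0,1]^d$.
\end{assumption}

\begin{theorem}[Minimax Rate under Recalibration]\label{thm:recal}
Let $\beta\ge1$, $N\ge n\ge n_0(d,\beta,\tau,A)$ and $(\log n/n)^{\beta/d}\le\sigma\le1$. Over the laws satisfying Assumptions \ref{as:design}, \ref{as:id} and \ref{as:recal}, the minimax risk has order
\[
R_{1/\sigma}\asymp N^{-1/2}+\min\left\{\sigma,\ \Big(\frac\sigma n\Big)^{1/2},\ \Big(\frac{\sigma^2}n\Big)^{\frac\beta{2\beta+1}}+\Big(\frac\sigma{nN}\Big)^{\frac\beta{2\beta+d}}\right\}.
\]
The lower bound holds even if $\varepsilon$ is independent of $V$ and its law is known.
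\end{theorem}

Thus an unknown recalibration has the same effect on the rate as raising the smoothness constant to $1/\sigma$. The benchmark can still be improved. For $\beta=d=2$, $\sigma=n^{-1/2}$ and $N\ge n^{8/5}$, the rate is $n^{-4/5}$, against $B\asymp n^{-3/4}$.

\section{Comparisons with Existing Proposals}\label{sec:compare}

\subsection{Debiased Alignment and Smoothed PPI}

Write $\ell_\theta(X,Y)=\rho_\tau(Y-W^\top\theta)$ and $b_n=N/(n+N)$. With the true conditional distribution as its first step, DDA minimizes
\begin{equation}\label{eq:DDA}
\Pn\ell_\theta+b_n(\QN-\Pn)\int\ell_\theta(X,y)\,dF_0(y\mid V).
\end{equation}
More generally, the intercept coordinate of a PPI estimating function has the form $\Pn\phi+(\QN-\Pn)\alpha$. Here $\phi$ is the score of the original or a smoothed loss, and $\alpha$ is an augmentation.

\begin{proposition}[Limits of Debiasing]\label{prop:ppi}\leavevmode
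\begin{enumerate}
\item[(i)] Let $\widehat\theta$ minimize \eqref{eq:DDA} over a fixed compact set with $\theta^*$ in its interior. If $n\sigma\to\infty$, then for each $\eta\in(0,1)$,
\[
\limsup_{n\to\infty}P^*(\|\widehat\theta-\theta^*\|\le\eta B)\le C\eta.
\]
\item[(ii)] Let $\phi(V,Y)$ be any bounded function, which may depend on $(n,N,\sigma)$. Let $\alpha_P(V)$ be any square integrable function, which may also depend on $P$. With $M_1$ the first coordinate of $M$,
\[
\sup_{P\in\cP(\sigma,1)}\E_P\{\Pn\phi+(\QN-\Pn)\alpha_P-M_1(\theta^*)\}^2\ge c\min(\sigma^2,\sigma/n).
\]
\end{enumerate}
\end{proposition}

Part (ii) concerns estimating functions. It covers every bounded smoothed score with a deterministic bandwidth. Under \eqref{eq:three}, the mean squared error of $\hM_{\rm RA}(\theta^*)$ over the same class is $o(\sigma/n)$. The difference is that smoothing the loss relies on regularity of the outcome's density, which a rough design destroys. Residual alignment smooths only the conditional distribution of the error.

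\subsection{The Price of Robustness}

Debiased methods protect against failure of the smoothness assumption. The next result describes how much of this protection must be given up. The trade-off is of the type found by \citet{BL}; see also \citet{AKS}.

\begin{theorem}[Gain versus Robustness]\label{thm:price}
There is a constant $D_0$ such that the following holds whenever $N\sigma\ge n$ and $D_0\le D\le e^{n\sigma}$.
\begin{enumerate}
\item[(i)] Any estimator with $\E_{P^*}\|\widehat\theta-\theta^*\|\le B/D$ has worst-case risk at least $cB\sqrt{\log D}$ over $\cP(\sigma,\infty)$.
\item[(ii)] For each $L\ge1$, one estimator has risk at most $C(R_L+B/D)$ over $\cP(\sigma,L)$ and at most $CB\sqrt{\log D}$ over $\cP(\sigma,\infty)$.
\end{enumerate}
\end{theorem}

In particular, suppose that $N\sigma\ge n$ and $n\sigma\ge\log n$. For large $n$, the choice $D=n$ gives an estimator that attains the minimax rate under smoothness and is within a factor of order $\sqrt{\log n}$ of the benchmark without it.

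\section{Conclusion}\label{sec:conclusion}

In quantile regression with an accurate surrogate and a smoothly varying error distribution, the covariance shared by DA, DDA and efficient PPI can overstate the attainable error by a power of the sample size. We have found the attainable rate and the exact range in which the benchmark has the wrong order. In that range, imputing from the conditional distribution uses information that the bias correction discards. Our results concern rates, and the tuning uses the constants of the model. We have not derived a limit distribution for the residual-aligned estimator, and Theorem \ref{thm:recal} does not cover noise levels below $(\log n/n)^{\beta/d}$.

\appendix

\section{Proof of Main Results}

\subsection{Upper Bounds}

We first reduce the estimation of $\theta_0$ to the estimation of $M(\theta)$ at fixed points.

\begin{lemma}[From Scores to Parameters]\label{lem:solve}
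Under Assumption \ref{as:id}, if $\sup_\theta\E\|\hM(\theta)-M(\theta)\|^2\le\epsilon^2$, then $\E\|\widehat\theta(\hM)-\theta_0\|\le C\epsilon$. Also, $\|\widehat\theta(\hM)-\theta_0\|\le C$ for every $\hM$.
\end{lemma}

\begin{proof}
The density bound and $\|W\|^2\le p$ make $M$ Lipschitz with constant $pA$, and $M(\theta_0)=0$. As the gradient of a convex function, $M$ is monotone. Hence the curvature bound extends to $\|\theta-\theta_0\|\le A$ with constant $A^{-2}$. On that ball,
\[
\|\theta-\gamma M(\theta)-\theta_0\|\le(1-2\gamma A^{-2}+\gamma^2p^2A^2)^{1/2}\|\theta-\theta_0\|\le(1-3\kappa)\|\theta-\theta_0\|,
\]
and $\|\gamma M(\theta)\|\le\|\theta-\theta_0\|$.

Let $\Theta_0=\{0\}$. For $l\ge1$, let $\Theta_l$ consist of the points of $(\kappa t_{l-1}/\sqrt p)\mathbb Z^p$ within $t_l$ of $\theta_0$. These sets are nonrandom and have at most $C$ elements. Let $E_l$ be the event that $\gamma\|\hM-M\|\le\kappa t_l$ on $\Theta_l$. Chebyshev's inequality gives $P(E_l^c)\le C\epsilon^2/t_l^2$.

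Suppose that $\|\theta^{(l)}-\theta_0\|\le t_l$ and $E_l$ holds. The projection $\Pi_{t_l}$ is $1$-Lipschitz and fixes $\gamma M(\theta^{(l)})$, and the rounding error is at most $\kappa t_l$. Therefore
\[
\|\theta^{(l+1)}-\theta_0\|\le(1-3\kappa)t_l+2\kappa t_l=t_{l+1}.
\]
The steps from $l$ onward always have total length at most $2t_l/\kappa$. By induction,
\[
P\{\|\widehat\theta(\hM)-\theta_0\|>(1+2/\kappa)t_l\}\le\sum_{j<l}P(E_j^c)\le C\epsilon^2/t_l^2.
\]
The case $l=0$ gives the deterministic bound. Since $t_l$ is geometric, $P\{\|\widehat\theta(\hM)-\theta_0\|>t\}\le C\epsilon^2/t^2$ for all $t>0$. Integrating the smaller of this bound and one proves the lemma.
\end{proof}

\begin{lemma}[Reproduction in Expectation]\label{lem:reproduce}
Let $V'$ be an independent copy of $V$, and put $\pi_I=\E\chi(\Gamma_I(U_m))$. For $v\in I$ and any polynomial $T$ of degree less than $\beta$,
\[
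\E\{K(v,V')T(V')\}=\pi_IT(v).
\]
Under Assumption \ref{as:design}, $\E J(v)=1-\pi_I\le C/(Nh^d)$.
\end{lemma}

\begin{proof}
The matrix $\Gamma=\Gamma_I(V')$ is the average of $h^{-d}q_Iq_I^\top$ over the $m$ exchangeable points $U_1,\dots,U_{m-1},V'$. It follows that
\[
\E\{\Lambda(\Gamma)h^{-d}q_I(V')q_I(V')^\top\}=\E\{\Lambda(\Gamma)\Gamma\}=\pi_I\,\mathrm{Id}.
\]
On $I$, the polynomial $T$ is a linear combination of the coordinates of $q_I$. This proves the first claim. Next, $\lambda_{\min}(\E\Gamma)\ge\lambda_0$, and each entry of $\Gamma$ has variance at most $C/(mh^d)$. Since $\chi(\Gamma)=1$ when $\lambda_{\min}(\Gamma)\ge\lambda_0/2$, the second claim follows from Chebyshev's inequality.
\end{proof}

The next lemma allows a general centering function, as needed for Theorem \ref{thm:recal}. Given a fixed function $\mu_0$, redefine $e=Y-\mu_0(V)$, and use $\mu_0(v)$ in place of $\hy$ as the predicted outcome in $g_\theta$, $\widehat F$ and the three estimating functions.

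\begin{lemma}[Mean Squared Errors]\label{lem:mse}
Suppose that Assumptions \ref{as:design} and \ref{as:acc} hold for this $e$, with any $\sigma>0$. Suppose also that $\{\hy:|\mu_0(x,\hy)-t|\le\sigma\}$ has length at most $4A\sigma$ for all $x$ and $t$. Then, for every $\theta$,
\begin{align*}
\E\|\hM_{\rm Naive}(\theta)-M(\theta)\|^2&\le C(N^{-1}+\sigma^2),\\
\E\|\hM_{\rm PPI}(\theta)-M(\theta)\|^2&\le C(N^{-1}+\sigma/n),\\
\E\|\hM_{\rm RA}(\theta)-M(\theta)\|^2&\le C\Big(\frac1N+\sigma^2L^2h^{2\beta}+\frac{\sigma^2}{nh}+\frac{\sigma}{nNh^d}\Big).
\end{align*}
\end{lemma}

\begin{proof}
We work with one coordinate at a time. Put $S=\{v:|\mu_0(v)-w^\top\theta|\le\sigma\}$ and $\nu_I=P(V\in S\cap I)$. For $|e|\le\sigma$, we have $|g_\theta(v,e)|\le\one_S(v)$. The assumption on lengths gives
\begin{equation}\label{eq:layer}
\sum_I\nu_I\le\min(1,C\sigma),\qquad \nu_I\le Ch^{d-1}\min(\sigma,h).
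\end{equation}
Since $M(\theta)=\E s_\theta(X,\mu_0(V))+\E g_\theta(V,e)$, the first two bounds follow.

Write $\hM_{\rm RA}(\theta)=\mathbb Q's_\theta(X,\mu_0(V))+T_1+T_2$, where
\[
T_1=\frac1{nN'}\sum_{i\le n}\sum_jK(V_j,V_i)g_\theta(V_j,e_i),\qquad T_2=\Pn\{J(V)g_\theta(V,e)\},
\]
and $j$ runs over the points in $\mathbb Q'$. The leading average has variance at most $C/N$. We use repeatedly that $|K|\le Ch^{-d}$ and that $K(v,v')=0$ unless $v$ and $v'$ share a cube.

\emph{Step 1: bias.} Let
\[
\bar g(v,v')=\E\{g_\theta(v,e)\mid V=v'\}=w\big[G(w^\top\theta-\mu_0(v)\mid v')-\one\{\mu_0(v)\le w^\top\theta\}\big].
\]
This vanishes for $v\notin S$. For $v\in S\cap I$, Assumption \ref{as:acc} supplies a polynomial in $v'$ that is within $CLh^\beta$ of $\bar g(v,v')$ on $I$ and equals it at $v'=v$. Lemma \ref{lem:reproduce} gives
\[
|\E\{K(v,V')\bar g(v,V')\}-\pi_I\bar g(v,v)|\le CLh^\beta.
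\]
Also, $\E T_2=\sum_I(1-\pi_I)\int_I\bar g(v,v)\,dP(v)$. The factors $\pi_I$ and $1-\pi_I$ add to one, so
\[
|\E(T_1+T_2)-\E g_\theta(V,e)|\le C\sigma Lh^\beta.
\]

\emph{Step 2: variance given $\mathcal U=(U_1,\dots,U_m)$.} Conditionally on $\mathcal U$, the term $T_1$ is a two-sample $U$-statistic with kernel $u=K(V_j,V_i)g_\theta(V_j,e_i)$. Hoeffding's decomposition bounds its variance by
\[
\frac{\E\{\E(u\mid V_j)^2\}}{N'}+\frac{\E\{\E(u\mid V_i,e_i)^2\}}{n}+\frac{\E u^2}{nN'},
\]
with all expectations conditional on $\mathcal U$. We have $|\E(u\mid V_j)|\le C$, and $|\E(u\mid V_i,e_i)|\le Ch^{-d}\nu_I$ when $V_i\in I$. By \eqref{eq:layer},
\[
\Var(T_1\mid\mathcal U)\le C\Big(\frac1N+\frac{\sum_I\nu_I^2}{nh^d}+\frac{\sum_I\nu_I}{nNh^d}\Big)\le C\Big(\frac1N+\frac{\sigma^2}{nh}+\frac\sigma{nNh^d}\Big).
\]
Since $0\le J\le1$, Lemma \ref{lem:reproduce} also gives
\[
\E\Var(T_2\mid\mathcal U)\le\frac1n\sum_I(1-\pi_I)\nu_I\le\frac{C\sigma}{nNh^d}.
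\]

\emph{Step 3: variance of the conditional mean.} Replace one point $U_l$, lying in a cube $I$, by an independent copy lying in a cube $I'$. Only the Gram matrices of these cubes change, each by at most $C/(mh^d)$. Since $\chi$ and $\Lambda$ are Lipschitz, $\E(T_1+T_2\mid\mathcal U)$ changes by at most $C(\nu_I+\nu_{I'})/(mh^d)\le C/m$. By the Efron--Stein inequality, its variance is at most $C/m$. Adding the three steps proves the last bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Apply Lemma \ref{lem:mse} with $\mu_0(v)=\hy$, followed by Lemma \ref{lem:solve}. This settles the first two entries of the minimum. For the third, put $h_i=(\delta_i/L)^{1/\beta}$, so that
\begin{equation}\label{eq:balance}
nh_1\delta_1^2=1,\qquad \sigma nNh_2^d\delta_2^2=1.
\end{equation}
If the third entry is smallest, then $\delta_1\vee\delta_2\le1$, and hence $h_1\vee h_2\le1$. Take $1/h=\lceil1/(h_1\vee h_2)\rceil$. By \eqref{eq:balance}, the last bound of Lemma \ref{lem:mse} is at most $C\{N^{-1}+\sigma^2(\delta_1\vee\delta_2)^2\}$.
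\end{proof}

\subsection{Lower Bounds}\label{app:lower}

Let $S^*=\{v:|\hy-\tau|\le2\sigma'\}$, let $\Phi$ be the distribution function of $k$, and write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $|t|\le2\sigma'$,
\begin{equation}\label{eq:shift}
\int_{\tau-2\sigma'}^{\tau+2\sigma'}\big(\one\{\hy+t\le\tau\}-\one\{\hy\le\tau\}\big)\,d\hy=-t.
\end{equation}

\begin{lemma}[Admissible Perturbations]\label{lem:member}
Suppose that the density of $V$ lies in $[1/2,3/2]$. Suppose that $(X,Y)$ has a density that is at most $3$ everywhere and at least $1/4$ on $[0,1]^{d-1}\times[\tau-\tau_0/2,\tau+\tau_0/2]$. If $\|M(\theta^*)\|$ is below a small constant depending on $(d,\tau)$, then Assumptions \ref{as:design} and \ref{as:id} hold for $A\ge A_0$, and
\begin{equation}\label{eq:sep}
\langle M(\theta^*),\theta^*-\theta_0\rangle\ge c\|M(\theta^*)\|^2.
\end{equation}
\end{lemma}

\begin{proof}
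The conditional density of $Y$ is at most $6$, so $M$ is Lipschitz. For $\theta,\theta'$ within $\tau_0/(2\sqrt p)$ of $\theta^*$,
\[
\langle M(\theta)-M(\theta'),\theta-\theta'\rangle\ge\frac14\int\{w^\top(\theta-\theta')\}^2dx\ge c\|\theta-\theta'\|^2.
\]
If $\|M(\theta^*)\|$ is small, $M$ points outward on the sphere of half this radius. The convex criterion therefore has its minimizer $\theta_0$ inside that sphere. The display gives the curvature bound on a fixed ball about $\theta_0$, and monotonicity extends it to radius one with a smaller constant. Taking $(\theta,\theta')=(\theta^*,\theta_0)$ and using the Lipschitz bound gives \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
We construct two priors, indexed by $\omega=\pm1$, on laws that satisfy Lemma \ref{lem:member} and Assumption \ref{as:acc}. Every law under prior $\omega$ will have $M(\theta^*)=\omega u$ for one fixed vector $u$. By \eqref{eq:sep}, $\omega\langle u/\|u\|,\theta^*-\theta_0\rangle\ge c\|u\|$. If the two induced laws of the data have $\mathsf H^2\le1/4$, every test of $\omega$ has average error at least $1/4$. Applying this to the sign of $\langle u,\theta^*-\widehat\theta\rangle$ shows that the minimax risk is at least $c\|u\|$. Below, $c_0$ is a sufficiently small constant.

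\emph{Step 1: the unlabeled term.} Keep the conditional law of $Y$ under $P^*$, and give $V$ the density $1+\omega c_0N^{-1/2}(\one\{\hy\le\tau\}-\tau)$. Then $\mathsf H^2\le Cc_0^2$, and the first coordinate of $u$ is
\[
\frac{c_0}{\sqrt N}\int_0^1(\one\{\hy\le\tau\}-\tau)\,\Phi\Big(\frac{\tau-\hy}{\sigma'}\Big)d\hy\ge\frac{c_0\{\tau(1-\tau)-2\sigma'\}}{\sqrt N}\ge\frac{c_0\tau_0}{4\sqrt N}.
\]
This gives the lower bound $cN^{-1/2}$. If $N\sigma\le n$, then $R_L\le2N^{-1/2}$ and we are done. From now on, assume $N\sigma>n$.

\emph{Step 2: the scales.} Put
\[
a_*=\min\{1,(n\sigma)^{-1/2},\delta_1\vee\delta_2\},\qquad a=c_0a_*,\qquad h_*=\sigma\vee(a_*/L)^{1/\beta},
\]
and $h=1/\lfloor1/h_*\rfloor\in[h_*,2h_*]$. Thus $\sigma\le h\le1$ and $a_*\le Lh^\beta$. It remains to prove the lower bound $c\sigma a_*$.

If $h_*=\sigma$ or $a_*\le\delta_1$, then the definition of $a_*$ and \eqref{eq:balance} give
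\begin{equation}\label{eq:caseI}
nha_*^2\le2.
\end{equation}
Otherwise, $\delta_1<a_*\le\delta_2$ and $h_*\le h_2$. This forces $d\ge2$, because $\delta_2\le\delta_1$ when $d=1$ and $N\sigma\ge1$. In this second case,
\begin{equation}\label{eq:caseII}
n\sigma a_*^2\le1,\qquad \sigma nNh^da_*^2\le2^d.
\end{equation}

Fix a smooth function $\zeta:\R\to[0,1]$ that equals one on $[-\tau_0/4,\tau_0/4]$ and vanishes outside $[-\tau_0/2,\tau_0/2]$. In both cases we take
\begin{equation}\label{eq:family}
Y=\hY+\sigma'\{\xi(V)+\varepsilon\},\qquad \xi(v)=\omega a\,\varphi(x)\,\zeta\Big(\frac{\hy-\tau}h\Big),
\end{equation}
with $\varepsilon\sim k$ independent of $V$. The function $\varphi$ will satisfy $|\varphi|\le1$, with derivatives of each order $l\le\lceil\beta\rceil$ bounded by $Ch^{-l}$. The density of $V$ will lie in $[1/2,3/2]$.

We check that these laws are admissible. First, $|e|\le2\sigma'\le\sigma$ and $G(t\mid v)=\Phi(t/\sigma'-\xi(v))$. As a function of $v/h$, the difference $G(t\mid v)-\Phi(t/\sigma')$ and its derivatives up to order $\lceil\beta\rceil$ are bounded by $Ca$. Taylor's theorem gives Assumption \ref{as:acc} with constant $Cah^{-\beta}\le L$. Second, since $h\ge\sigma$, the map $\hy\mapsto\hy+\sigma'\xi(x,\hy)$ sends $[0,1]$ onto itself with slope in $[1/2,3/2]$. Conditioning on $\varepsilon$ gives the density bounds of Lemma \ref{lem:member}. The computations below show that $\|M(\theta^*)\|\le Cc_0$. They use the fact that $\xi(v)=\omega a\varphi(x)$ on $S^*$.

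Finally, smoothness of $\sqrt k$ gives
\begin{equation}\label{eq:hell}
\mathsf H^2\{k(\cdot-t),k(\cdot+t)\}\le Ct^2.
\end{equation}

\emph{Step 3: the case \eqref{eq:caseI}.} Take $V$ uniform and $\varphi=1$. The indicators $\one\{Y\le\tau\}$ and $\one\{\hY\le\tau\}$ agree off $S^*$. Hence \eqref{eq:shift} yields $u=-\sigma'a\int w\,dx$, and $\|u\|\ge\sigma'a$. The two laws differ only in the outcomes of labeled points with $|\hY-\tau|\le h$. By \eqref{eq:hell}, $\mathsf H^2\le Cnha^2\le Cc_0^2$, as required.

\emph{Step 4: the case \eqref{eq:caseII}.} Fix a nonzero smooth function $\varphi_0$, compactly supported in $(0,1)^{d-1}$, with $|\varphi_0|\le1$ and orthogonal to all affine functions. Partition $[0,1]^{d-1}$ into cubes $C_j$ of side $h$, and let $\varphi_j$ be $\varphi_0$ with its argument rescaled to $C_j$. For independent uniform signs $\lambda_j$, put
\[
\varphi=\sum_j\lambda_j\varphi_j,\qquad f(v)=1+\tfrac12\varphi(x)\one_{S^*}(v).
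\]
Give $V$ the density $f$ and generate $Y$ by \eqref{eq:family}. The design is thus perturbed in a layer of thickness of order $\sigma$, and the error in a layer of thickness of order $h$. The hypothesis $\omega$ determines whether the two perturbations have equal or opposite signs.

Since $\int w\varphi\,dx=0$, we have $\E s_{\theta^*}(X,\hY)=0$. On $S^*$, neither $f$ nor $\xi$ depends on $\hy$. By \eqref{eq:shift},
\[
M(\theta^*)=-\omega\sigma'a\int w\varphi\,(1+\varphi/2)\,dx=-\frac{\omega\sigma'a}2\sum_j\int w\varphi_j^2\,dx=:\omega u.
\]
The vector $u$ does not depend on the signs $\lambda_j$, and $\|u\|\ge\frac12\sigma'a\int\varphi_0^2$.

It remains to bound the Hellinger distance. The law of $\mathcal V=(V_1,\dots,V_{n+N})$ does not depend on $\omega$, so we condition on $\mathcal V$. Its likelihood $\prod_if(V_i)$ factors over $j$. The signs are therefore conditionally independent, with means $\bar\lambda_j$ that do not depend on $\omega$. Let $N_j$ count the points of both samples with $X\in C_j$ and $V\in S^*$. If $N_j=0$, the likelihood does not involve $\lambda_j$ and $\bar\lambda_j=0$. Thus $\bar\lambda_j^2\le N_j$.

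Let $p_j^{\pm}$ be the conditional density of the labeled outcomes with $X\in C_j$ when $\omega\lambda_j=\pm1$. Given $\mathcal V$, the outcomes have joint density $\prod_jp_{j,\omega}$, where
\[
p_{j,\omega}=\frac{1+\omega\bar\lambda_j}2\,p_j^++\frac{1-\omega\bar\lambda_j}2\,p_j^-.
\]
Let $n_j$ count the labeled points with $X\in C_j$ and $|\hY-\tau|\le h$. For any two densities, $\mathsf H^2(p,p')\le\int(p-p')^2/(p+p')\le2\mathsf H^2(p,p')$. Together with \eqref{eq:hell} and subadditivity of $\mathsf H^2$ over products, this gives
\[
\mathsf H^2(p_{j,1},p_{j,-1})\le\bar\lambda_j^2\int\frac{(p_j^+-p_j^-)^2}{p_j^++p_j^-}\le2\bar\lambda_j^2\,\mathsf H^2(p_j^+,p_j^-)\le Ca^2N_jn_j.
\]
Given the signs, the design points are independent with density at most $3/2$. Separating equal and distinct indices in the product $N_jn_j$, we obtain
\[
\E(N_jn_j)\le Cn\sigma h^{d-1}+Cn(n+N)\,\sigma h^{d-1}h^d.
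\]
There are $h^{-(d-1)}$ cubes. Using subadditivity again and averaging over $\mathcal V$, the two laws of the full data satisfy
\[
\mathsf H^2\le Ca^2(n\sigma+\sigma nNh^d)\le Cc_0^2,
\]
by \eqref{eq:caseII}. This is at most $1/4$ for small $c_0$, which completes the proof.
\end{proof}

\subsection{The Corollary and Recalibration}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Since $R_L\ge N^{-1/2}$, the relation $R_L=o(B)$ requires $N\sigma/n\to\infty$. Under that condition, $\delta_1\vee\delta_2\to0$ and $B\asymp(\sigma/n)^{1/2}$. Hence $R_L=o(B)$ is then equivalent to $n\sigma\delta_i^2\to0$ for $i=1,2$. Up to powers of $L$,
\[
n\sigma\delta_1^2=(n\sigma^{2\beta+1})^{1/(2\beta+1)},\qquad n\sigma\delta_2^2=\{(n\sigma)^d/N^{2\beta}\}^{1/(2\beta+d)}.
\]
This proves (i). For (ii), multiply the squares of the entries in \eqref{eq:rate} by $N$. Up to powers of $L$,
\[
N\sigma^2\delta_1^2=\frac{N\sigma^2}{n^{2\beta/(2\beta+1)}},\qquad N\sigma^2\delta_2^2=\Big\{\frac{N\sigma^2}{(n/\sigma)^{2\beta/d}}\Big\}^{d/(2\beta+d)}.
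\]
The second entry gives $N\sigma^2/(n\sigma)$. The first adds no further cases, because both denominators above are at least one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recal}]
For the lower bound, use the laws of Appendix \ref{app:lower} with $L=1/\sigma$. They have $\mu(v)=\hy+\sigma'\xi(v)$, with $\xi=0$ in Step 1. This function has slope at least $1/2$ in $\hy$, and $\|\mu\|_\beta\le C(1+\sigma ah^{-\beta})\le C$. The standardized error is $\tau_0\varepsilon/8$, which is independent of $V$ and has a fixed smooth law. So Assumption \ref{as:recal} holds for $A\ge A_0$.

For the upper bound, we estimate a centering function from the first $\lfloor n/2\rfloor$ labels. Fix a sequence that is dense, in the supremum norm, in the ball $\{\|\cdot\|_\beta\le A\}$. Let $\widehat\mu$ be its first element with $|Y_i-\widehat\mu(V_i)|\le2\sigma$ on this half of the sample. Then $\Delta=\widehat\mu-\mu$ has $\|\Delta\|_\beta\le2A$ and $|\Delta(V_i)|\le3\sigma$ at these points.

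Partition $[0,1]^d$ into cubes of side $h_0\asymp(\log n/n)^{1/d}$, and divide each into $l_0^d$ equal subcubes. By equivalence of norms on polynomials, we can fix $l_0=l_0(d,\beta)$ so that a polynomial of degree less than $\beta$ varies on each subcube by at most half its supremum norm on the cube. Let $E$ be the event that every subcube contains one of the first $\lfloor n/2\rfloor$ points. If the constant in $h_0$ is large and $n\ge n_0$, a union bound gives $P(E^c)\le n^{-1-\beta/d}$. On $E$, the Taylor polynomial of $\Delta$ on a cube is at most $3\sigma+Ch_0^\beta$ in absolute value at one point of each subcube. It is therefore at most twice that on the whole cube. Since $h_0^\beta\le C\sigma$, we get $\|\Delta\|_\infty\le C_1\sigma$ for a constant $C_1$.

Condition on the first half of the labels, suppose that $E$ holds, and put $\bar\sigma=(1+C_1)\sigma$. Then $|Y-\widehat\mu(V)|\le\bar\sigma$. The set $\{\hy:|\widehat\mu(x,\hy)-t|\le\bar\sigma\}$ is contained in $\{\hy:|\mu(x,\hy)-t|\le2\bar\sigma\}$, so its length is at most $4A\bar\sigma$. The new residual has conditional distribution function
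\[
G(t\mid v)=G_\varepsilon\big(\{t+\Delta(v)\}/\sigma,\ v\big).
\]
The function $z\mapsto\Delta(\sigma^{1/\beta}z)/\sigma$ is defined on a cube of side at least one. It is bounded by $C_1$, and its H\"older seminorm of order $\beta$ is at most $2A$. Comparing it with its Taylor polynomials on unit cubes bounds the intermediate derivatives, so its H\"older norm is at most $C$. Because $\beta\ge1$, the chain rule shows that $z\mapsto G(t\mid\sigma^{1/\beta}z)$ has H\"older norm at most $C$, uniformly in $t$. Thus Assumption \ref{as:acc} holds for the new residual, with $\bar\sigma$ in place of $\sigma$ and $L=C/\sigma$.

Apply Lemmas \ref{lem:mse} and \ref{lem:solve} to the remaining data with $\mu_0=\widehat\mu$. Choose the estimating function and $h$ as in Theorem \ref{thm:main} with $L=1/\sigma$. The conditional risk on $E$ is at most $CR_{1/\sigma}$. On $E^c$ the error is bounded, and $P(E^c)\le\sigma/\sqrt n\le R_{1/\sigma}$.
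\end{proof}

\section{Proofs of the Comparisons}

\begin{proof}[Proof of Proposition \ref{prop:ppi}]
(i) The right derivative of \eqref{eq:DDA} in the intercept is
\[
T(\theta)=\Pn(\one\{Y\le W^\top\theta\}-\tau)+b_n(\QN-\Pn)F_0(W^\top\theta\mid V).
\]
Almost surely, no regression hyperplane contains more than $p$ labeled points. Hence an interior minimizer satisfies $|T(\widehat\theta)|\le p/n$. This is $o(B)$, since $nB\ge\sqrt{n\sigma}\to\infty$. Under $P^*$, the variable $T(\theta^*)$ has mean zero and variance of order $B^2$, and it is a sum of independent terms bounded by $C/n$. After standardization it is asymptotically normal, by Lindeberg's theorem.

The functions $\one\{Y\le W^\top\theta\}-\one\{Y\le\tau\}$ with $\|\theta-\theta^*\|\le B$ form a VC-subgraph class of bounded index, with envelope $\one\{|Y-\tau|\le\sqrt pB\}$. For such a class, the expected supremum of the centered sample mean is at most $Cn^{-1/2}$ times the $L_2$ norm of the envelope \citep[Theorems 2.6.7 and 2.14.1]{VW}. This bound is $C\sqrt{B/n}=o(B)$. By Jensen's inequality, it also holds for the conditional expectations of these functions given $V$, in either sample. Since $\E T(\theta)=M_1(\theta)$ is Lipschitz, the event $\|\widehat\theta-\theta^*\|\le\eta B$ implies $|T(\theta^*)|\le C\eta B+o_P(B)$. The normal limit proves the claim.

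(ii) Denote the supremum by $\epsilon^2$. Consider laws with $Y=\hY+\sigma'\varepsilon$, where $\varepsilon$ is independent of $V$ with density $k(z)(1\pm c_0z)$. Let $V$ have density $f=1$ or $f=1+c_0(\one_{S^*}-4\sigma')$. For small $c_0$, Lemma \ref{lem:member} places all four laws in $\cP(\sigma,1)$. Define
\[
\Delta_\phi(v)=\int\phi(v,\hy+\sigma'z)\,zk(z)\,dz,\qquad \Delta_0(v)=\int\one\{\hy+\sigma'z\le\tau\}\,zk(z)\,dz.
\]
The augmentation has mean zero, and the bias under each law is at most $\epsilon$. Subtracting the biases for the two error densities gives $|\int(\Delta_\phi-\Delta_0)f|\le\epsilon/c_0$. Combining the two choices of $f$ gives $|\int_{S^*}(\Delta_\phi-\Delta_0)|\le C\epsilon$. By \eqref{eq:shift}, $\int_{S^*}\Delta_0=-\sigma'\int z^2k(z)\,dz$.

Consequently, either $\epsilon\ge c\sigma$, or $|\int_{S^*}\Delta_\phi|\ge c\sigma$. In the second case, the Cauchy--Schwarz inequality gives $\int\Delta_\phi^2\ge c\sigma$, because $S^*$ has volume $4\sigma'$. Under $P^*$, $\Delta_\phi(V)$ is the conditional covariance of $\phi$ and $\varepsilon$, so $\Delta_\phi(V)^2\le\Var(\phi\mid V)$. Conditioning on all design points yields $\epsilon^2\ge n^{-1}\E_{P^*}\Var(\phi\mid V)\ge c\sigma/n$.
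\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
We take $D_0\ge3$. The hypotheses then give $B\asymp(\sigma/n)^{1/2}$ and $n\sigma\ge1$.

(i) Put $a=c_0\{\log D/(n\sigma)\}^{1/2}\le c_0$. Let $P'$ differ from $P^*$ only in that $\varepsilon$ has conditional density $k(z)(1+az)$ when $V\in S^*$. By \eqref{eq:shift}, $\|M(\theta^*)\|\asymp a\sigma$ under $P'$. For small $c_0$, Lemma \ref{lem:member} gives $P'\in\cP(\sigma,\infty)$ and
\[
\delta:=\|\theta_0(P')-\theta^*\|\ge c\,c_0B\sqrt{\log D}.
\]
The Kullback--Leibler divergence of the data under $P'$ from the data under $P^*$ is at most $n\sigma a^2=c_0^2\log D$. Let $E=\{\|\widehat\theta-\theta^*\|>\delta/2\}$. By Markov's inequality, $P^*(E)\le2B/(D\delta)\le D^{-1/2}$ when $D_0$ is large. The data processing inequality then gives
\[
P'(E)\le\frac{c_0^2\log D+\log2}{\frac12\log D}\le\frac12
\]
for small $c_0$ and large $D_0$. Hence the risk under $P'$ is at least $\delta/4$.

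(ii) Let $\hM$ be the estimating function selected in Theorem \ref{thm:main}, and put $t=C_2B\sqrt{\log D}$. Define $\widetilde M(\theta)$ by projecting each coordinate of $\hM(\theta)$ onto the interval of radius $t$ about the same coordinate of $\hM_{\rm PPI}(\theta)$. By Lemma \ref{lem:mse}, its root mean squared error over $\cP(\sigma,\infty)$ is at most $C(B+t)$.

Fix $\theta$ and a coordinate, and put $Z=\Pn g_\theta-\E g_\theta$. The projection satisfies
\[
|\widetilde M-M|\le|\hM-M|+(|\hM_{\rm PPI}-M|-t)_+\le|\hM-M|+|\hM_{\rm Naive}-\E\hM_{\rm Naive}|+(|Z|-t)_+.
\]
The variable $Z$ is an average of bounded centered terms with variance at most $C\sigma$. Since $n\sigma\ge1$, we have $\E Z^4\le CB^4$. Since $\log D\le n\sigma$, Bernstein's inequality gives
\[
P(|Z|>t)\le2\exp\{-cnt^2/(\sigma+t)\}\le2D^{-4}
\]
for large $C_2$. By the Cauchy--Schwarz inequality, $\E(|Z|-t)_+^2\le CB^2/D^2$. Thus $\widetilde M$ has root mean squared error at most $C(R_L+B/D)$ over $\cP(\sigma,L)$. Lemma \ref{lem:solve}, applied to $\widehat\theta(\widetilde M)$ in each class, completes the proof.
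\end{proof}

\end{document}
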